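\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\d{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title[Ornstein-Uhlenbeck equations in infinite dimension]{Observability and stability estimates for initial data in infinite-dimensional Ornstein-Uhlenbeck equations}
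\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Ornstein-Uhlenbeck equation on a separable Hilbert space, in $L^2$ of a nondegenerate invariant Gaussian measure. The solution is measured on a thick set, meaning a set whose Cameron-Martin translates have measure bounded from below. We prove final state observability in every time under an integral condition of Levinson type on the singular values of the semigroup. The condition holds for every coercive diffusion operator, and so covers the Kolmogorov equation of the stochastic heat equation on an interval. If the semigroup is analytic and contractive in a sector, and is eventually of trace class, we prove H\"older stability for the final state and logarithmic stability for initial data. The dimension does not enter the constants. For the operators $\sum_k\lambda_k(\partial_k^2-x_k\partial_k)$ with positive nondecreasing $\lambda_k$, these stability estimates hold for all thick sets if and only if $\liminf\lambda_k/\log k>0$. When $\lambda_{2k}/\lambda_k=1+O(1/\log k)$, all thick sets are observable if and only if $\sum_k(\log k)/(k\lambda_k)<\infty$. In particular, stability can hold although observability fails in every time.
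\end{abstract}

\maketitle

\section{Introduction}
Let $X$ be a real separable Hilbert space, of finite or infinite dimension, and let $T>0$. This paper deals with the Ornstein-Uhlenbeck equation
\begin{equation}\label{e1}
\begin{cases}
\partial_tu=\tr(Q\nabla^2u)+\langle Bx,\nabla u\rangle, & 0<t<T,\quad x\in X,\\
u|_{t=0}=u_0.
\end{cases}
\end{equation}
Here $B$ generates a $C_0$-semigroup on $X$, and $Q$ is bounded, self-adjoint and nonnegative. This is the Kolmogorov equation of the stochastic equation $\d Z=BZ\,\d t+\sqrt{2Q}\,\d W$, which in infinite dimension is typically a stochastic partial differential equation \cite{DZ}. We put $Q_t=\int_0^t\e^{sB}Q\e^{sB^*}\d s$ and assume throughout that
\begin{equation}\label{H}
\sup_{t>0}\tr Q_t<\infty\qquad\text{and}\qquad\ker Q_\infty=\{0\}.
\end{equation}
The Gaussian measure $\mu=\mathcal N(0,2Q_\infty)$ is then invariant, and \eqref{e1} is solved by a contraction semigroup $u(t)=\cT(t)u_0$ on $L^2_\mu=L^2(X,\mu;\C)$, with generator $\cA$. For a Borel set $\omega\subset X$ we write
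$$\|f\|=\|f\|_{L^2_\mu},\qquad\|f\|_\omega=\|\mathbf 1_\omega f\|,\qquad\cO_T(u)=\Big(\int_0^T\|u(t)\|_\omega^2\,\d t\Big)^{1/2}.$$
We ask two questions about the measurement $u|_{(0,T)\times\omega}$.
\begin{itemize}
\item \textbf{Observability:} is there a constant $\kappa_T$ such that all solutions satisfy
\begin{equation}\label{obs}
\|u(T)\|\le\kappa_T\,\cO_T(u)\,?
\end{equation}
\item \textbf{Stability:} under an a priori smoothness bound on $u_0$, is $\|u_0\|$ controlled by a negative power of $|\log\cO_T(u)|$?
\end{itemize}

For $X=\R^N$ and $Q$ positive definite, both answers are positive when $\omega$ is thick. Thickness characterizes observability for the heat equation \cite{EV,WWZZ}, and it is sufficient for Ornstein-Uhlenbeck equations \cite{BP,BEP,AB}; see \cite{DSV} for some sparser sets and \cite{WZ} for recent progress on heat equations with potentials. Chorfi and Maniar \cite{CM}, following \cite{ACM}, combined \eqref{obs} with logarithmic convexity to obtain stability from thick sets. Their paper is our starting point. The same scheme is surveyed in \cite{Ch}, and stability from thin sets for fractional heat equations is studied in \cite{YL}.

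All these works concern finitely many variables. The usual route to \eqref{obs} is a spectral inequality such as that of Kovrijkine \cite{Ko}, whose proof covers $\R^N$ by cubes and whose constants grow with $N$. Dimension-free estimates for sublevel sets are known \cite{CW,NSV}. However, the Carbery-Wright inequality loses a factor of order $d^{\,d}$ on polynomials of degree $d$, and a decay $\e^{-cdt}$ cannot compensate for it. We know of no earlier observability inequality from general thick sets for \eqref{e1} in infinitely many variables.

We call $\omega$ thick if $\mu(\omega+h)$ is bounded from below as $h$ runs over the Cameron-Martin space. In $\R^N$ this is the usual notion. The results depend on the function
$$\Theta(t)=\sum_k\frac{s_k(t)}{1-s_k(t)},$$
where $s_k(t)$ are the singular values of $Q_\infty^{-1/2}\e^{tB}Q_\infty^{1/2}$. It is finite exactly when $\cT(t)$ is of trace class. We prove the following.
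\begin{itemize}
\item If
\begin{equation}\label{lev}
\int_0^1\log^+\Theta(t)\,\d t<\infty,
\end{equation}
then \eqref{obs} holds for every thick set and every $T$ (Theorem \ref{thmobs}). No symmetry or analyticity is needed. Condition \eqref{lev} is automatic when $Q$ is coercive, and then $\kappa_T\le\e^{C/T}$ for $T\le1$ (Corollary \ref{cor}).
\item If $\cT$ is analytic and contractive in a sector, and $\Theta(t_0)<\infty$ for a single $t_0$, then H\"older stability for $u(T)$ and logarithmic stability for $u_0$ hold for every thick set and every $T$ (Theorem \ref{thmstab}).
\end{itemize}
Both conditions on $\Theta$ are sharp for the diagonal operators
\begin{equation}\label{diag}
\cA=\sum_{k\ge1}\lambda_k\big(\partial_{x_k}^2-x_k\partial_{x_k}\big),\qquad0<\lambda_1\le\lambda_2\le\cdots,
\end{equation}
in the following sense.
\begin{itemize}
\item The estimates of Theorem \ref{thmstab}, for the angle $\pi/2$, hold for all thick sets if and only if $\liminf\lambda_k/\log k>0$ (Theorem \ref{thmA}).
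\item Condition \eqref{lev} is equivalent to
\begin{equation}\label{series}
\sum_{k\ge1}\frac{\log k}{k\lambda_k}<\infty.
\end{equation}
If $\lambda_{2k}/\lambda_k=1+O(1/\log k)$, it is necessary for all thick sets to be observable. For an arbitrary sequence violating \eqref{series}, observability fails after an arbitrarily small relative increase of the $\lambda_k$ (Theorem \ref{thmB}).
\end{itemize}
For example, if $\lambda_k=\log^p(k+1)$ with $p\ge0$, the stability estimates hold for all thick sets exactly when $p\ge1$, and observability holds for all thick sets exactly when $p>2$. For $1\le p\le2$, stability is therefore true but cannot be derived from observability. For \eqref{diag}, condition \eqref{lev} can also be written $\int_0^1\log^+\log\tr\cT(t)\,\d t<\infty$, which has the form of the hypothesis of Levinson's $\log\log$ theorem \cite{Le}.

Section \ref{sec2} collects the background. In Section \ref{sec3} we prove an interpolation inequality by restricting the solution to a random holomorphic curve, and deduce observability. Stability is proved in Section \ref{sec4}. Section \ref{sec5} constructs the counterexamples.

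\section{Preliminaries}\label{sec2}
The facts on Gaussian measures used below can be found in \cite{Bo,Ja}.

\subsection{The Ornstein-Uhlenbeck semigroup}
For $e\in X$, let $W_e(x)=\langle(2Q_\infty)^{-1/2}x,e\rangle$, defined in $L^2_\mu$ by continuous extension. Given an orthonormal basis $(e_k)$, the coordinates $x_k=W_{e_k}$ identify $(X,\mu)$, up to null sets, with $\R^N$ or $\R^{\mathbb N}$ equipped with the standard Gaussian measure $\gamma$. The Cameron-Martin space $Q_\infty^{1/2}X$ becomes $\R^N$ or $\ell^2$.

A contraction $S$ of $X$ has a second quantization $\Gamma(S)$, which is a contraction of $L^2_\mu$. One has $\Gamma(S_1S_2)=\Gamma(S_1)\Gamma(S_2)$ and $\Gamma(S)^*=\Gamma(S^*)$. If $Se_k=s_ke_k$, then $\Gamma(S)H_\beta=s^\beta H_\beta$, where $(H_\beta)$ is the orthonormal basis of Hermite polynomials. By \cite{CG}, under \eqref{H} the operators
$$S(t)=Q_\infty^{-1/2}\e^{tB}Q_\infty^{1/2}$$
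form a $C_0$-semigroup of contractions on $X$, and $\cT(t)=\Gamma(S(t)^*)$.

If $S$ is compact with singular values $s_k<1$, we set $\Theta(S)=\sum_ks_k/(1-s_k)$. Otherwise we set $\Theta(S)=\infty$. Thus $\Theta(S)$ is finite if and only if $\Gamma(S)$ is of trace class, the trace norm being $\prod_k(1-s_k)^{-1}$. The function $\Theta(t):=\Theta(S(t))=\Theta(S(t)^*)$ is nonincreasing.

We shall use hypercontractivity in the form
\begin{equation}\label{hyper}
\|v\|_{L^4(\gamma)}\le3^{k/2}\|v\|\qquad\text{for polynomials $v$ of degree at most $k$.}
\end{equation}

\subsection{Thick sets}
\begin{definition}
Let $\delta\in(0,1]$. A Borel set $\omega\subset X$ is \emph{$\delta$-thick} if $\mu(\omega+h)\ge\delta$ for all $h\in Q_\infty^{1/2}X$. It is \emph{thick} if this holds for some $\delta$.
\end{definition}

By the Cameron-Martin formula, the condition reads $\int_\omega\e^{W_e-|e|^2/2}\d\mu\ge\delta$ for all $e\in X$. It is therefore preserved by the identification above, for any choice of basis.

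\begin{example}
\begin{itemize}
\item In $\R^N$, a set is thick if and only if there is a cube $\mathcal R$ with $\inf_h|(\omega+h)\cap\mathcal R|>0$, which is the definition used in \cite{CM}. One direction holds because the density of $\mu$ is bounded from below on $\mathcal R$. For the other, choose $\mathcal R$ with $\mu(\mathcal R)\ge1-\delta/2$ and use that the density is bounded.
\item By Anderson's inequality, the complement of a closed symmetric convex set of measure less than one is thick.
\item In $\R^{\mathbb N}$, the set $\{x:|x_k|\ge2^{-k}\text{ for all }k\}$ is $\frac15$-thick. It has empty interior and constrains every coordinate.
\end{itemize}
\end{example}

If $\omega_j$ is $(1-p_j)$-thick and $\sum_jp_j<1$, then $\bigcap_j\omega_j$ is $(1-\sum_jp_j)$-thick.

\subsection{Propagation of smallness}
The following one-variable result is classical, see for instance \cite{AE}. It comes from the Remez inequality for Taylor polynomials and the three circles theorem. The vector-valued form follows by duality.

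\begin{lemma}\label{lemps}
Let $\Omega\subset\C$ be a domain, $I\subset\Omega$ a compact real interval, $\mathcal K\subset\Omega$ a compact set and $\rho>0$. There are $C>0$ and $\alpha\in(0,\frac12]$ such that
$$\sup_{\mathcal K}\|F\|\le C\Big(\sup_E\|F\|\Big)^\alpha\Big(\sup_\Omega\|F\|\Big)^{1-\alpha}$$
for every bounded holomorphic $F$ on $\Omega$ with values in a Banach space, and every measurable $E\subset I$ with $|E|\ge\rho$.
\end{lemma}

\subsection{The diagonal equation}
The operator \eqref{diag} on $L^2(\R^{\mathbb N},\gamma)$ is obtained from $X=\ell^2$, $B=-\operatorname{diag}(\lambda_k)$ and $Q=\operatorname{diag}(2^{-k})$ by normalizing the coordinates. It is self-adjoint, and $\Theta(t)=\sum_k(\e^{\lambda_kt}-1)^{-1}$.

\begin{lemma}\label{lemdiag}
For the operator \eqref{diag}:
\begin{itemize}
\item[(i)] $\Theta(t)<\infty$ for some $t$ if and only if $\liminf\lambda_k/\log k>0$;
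\item[(ii)] \eqref{lev} is equivalent to \eqref{series};
\item[(iii)] if \eqref{series} fails, then $\sum_mm/\lambda_{R^m}=\infty$ for every integer $R\ge2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $g(t)=\sup_k(\log k-t\lambda_k)^+$. From $k\e^{-t\lambda_k}\le\Theta(t)$ and $\e^{-t\lambda_k}\le\e^{g(t)}/k$ we get
$$g(t)\le\log^+\Theta(t),\qquad\Theta(2t)\le\frac{2\e^{2g(t)}}{1-\e^{-2\lambda_1t}}.$$
This gives (i). If $g$ is finite somewhere, it vanishes for large $t$. Hence \eqref{lev} is equivalent to the finiteness of
$$\int_0^\infty g(t)\,\d t=\int_0^\infty\sup_k\frac{(\log k-y)^+}{\lambda_k}\,\d y.$$
Put $\lambda(y)=\lambda_{\lceil\e^y\rceil}$. The last integrand lies between $y/\lambda(2y)$ and $\int_y^\infty\d r/\lambda(r)$. So the integral lies between $I/4$ and $I$, where
$$I=\int_0^\infty\frac{y\,\d y}{\lambda(y)}=\sum_{k\ge2}\frac{\log^2k-\log^2(k-1)}{2\lambda_k}.$$
This proves (ii). Cutting $I$ at the points $m\log R$ gives (iii).
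\end{proof}

\section{Observability inequality in the space \texorpdfstring{$L^2_\mu$}{L2}}\label{sec3}
The basic estimate is an interpolation inequality whose exponent depends only on the thickness.

\begin{proposition}\label{propint}
For each $\delta\in(0,1]$ there are $K>0$ and $\alpha\in(0,\frac12]$, depending only on $\delta$, such that
\begin{equation}\label{int}
\|\Gamma(S)g\|\le\e^{K(1+\Theta(S))}\,\|\Gamma(S)g\|_\omega^\alpha\,\|g\|^{1-\alpha}
\end{equation}
for every $\delta$-thick set $\omega$, every contraction $S$ with $\Theta(S)<\infty$ and every $g\in L^2_\mu$.
\end{proposition}

Thickness only gives information at points $h+Y$, with $h\in\ell^2$ and $Y$ of law $\gamma$. We join a given point $x$ to points of this form by a random holomorphic curve, and apply Lemma \ref{lemps} once on that curve.

\begin{proof}
Write $\Theta=\Theta(S)$, and let $C$ denote constants depending only on $\delta$. By the polar decomposition $S=(SS^*)^{1/2}V$ and $\|\Gamma(V)\|\le1$, we may assume that $Se_k=s_ke_k$ with $0\le s_k<1$. By density, we may assume that $g=\sum g_\beta H_\beta$ is a finite sum with $\|g\|=1$. Then $f=\Gamma(S)g$ is a polynomial in finitely many variables, which we label $x_1,\dots,x_n$, and for which $s_k>0$. Fix $\eta>\|f\|_\omega$. Let $Y,Y'$ be independent with law $\gamma$.

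\smallskip
\emph{Step 1: smallness under translated Gaussian measures.}
We claim that for every $h\in\R^n$,
\begin{equation}\label{s1}
\PP\Big(|f(h+Y)|^2\le\frac{4\eta^2}\delta\exp\Big(\frac{|h|^2}2+\frac{2|h|}{\sqrt\delta}\Big)\Big)\ge\frac\delta2.
\end{equation}
Let $\mathcal E$ be the event that $h+Y\in\omega$ and $h\cdot Y\le2|h|/\sqrt\delta$. Thickness and Chebyshev's inequality give $\PP(\mathcal E)\ge3\delta/4$. The law of $h+Y$ has density $\e^{h\cdot(y-h)+|h|^2/2}$ with respect to $\gamma(\d y)$, so
$$\EE\big[\mathbf 1_{\mathcal E}|f(h+Y)|^2\big]\le\eta^2\exp\Big(\frac{|h|^2}2+\frac{2|h|}{\sqrt\delta}\Big).$$
Markov's inequality now gives \eqref{s1}.

\smallskip
\emph{Step 2: the curve.}
Fix $x\in\R^n$, and set
$$\cL=\{k\le n:s_k>\tfrac1{16}\},\qquad\xi^2=\sum_{k\in\cL}x_k^2+\sum_{k\notin\cL}s_kx_k^2,\quad\xi\ge0.$$
For $z\in\C$ and $k\le n$, define $Z_k(z)=m_k(z)x_k+c_k(z)Y_k$, where
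$$c_k(z)=1+(z-1)s_k^z,\qquad m_k(z)=\begin{cases}1&\text{if }k\in\cL,\\ s_k^z&\text{if }k\notin\cL.\end{cases}$$
The function $F(z)=f(Z(z))$ is entire, and $F(0)=f(x)$.

Let $z\in[1,2]$. Then $c_k(z)^2=1+r_k^2$ with $0\le r_k^2\le3s_k$. So $Z(z)$ has the law of $h+Y$, where $h_k=m_k(z)x_k+r_kY'_k$. Since $\sum m_k(z)^2x_k^2\le\xi^2$, we have
$$|h|^2\le\xi^2+2\Big|\sum_km_k(z)x_kr_kY_k'\Big|+\sum_kr_k^2(Y_k')^2.$$
The last two terms have total expectation at most $2\sqrt3\,\xi+3\Theta$. Hence $|h|^2\le\xi^2+7\xi+6\Theta$ with probability at least $\frac12$. Applying \eqref{s1} conditionally on $Y'$, we find that
\begin{equation}\label{s2}
\log|F(z)|^2\le\log\eta^2+\frac{\xi^2}2+C(1+\xi+\Theta)
\end{equation}
with probability at least $\delta/4$.

Let $E$ be the random set of $z\in[1,2]$ for which \eqref{s2} holds. By Fubini's theorem $\EE|E|\ge\delta/4$, and so $\PP(|E|\ge\delta/8)\ge\delta/8$. By Markov's inequality, we can therefore fix a value of $Y$ such that
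\begin{equation}\label{choice}
|E|\ge\frac\delta8\qquad\text{and}\qquad\sum_{k\le n}\frac{s_k}{1-s_k}Y_k^2\le\frac{16\Theta}\delta.
\end{equation}

\smallskip
\emph{Step 3: a bound in a disc.}
For $a,b\in\R^n$, the Cauchy-Schwarz inequality and Mehler's formula give
\begin{align*}
|f(a+\mathrm ib)|^2&\le\sum_{\beta\in\mathbb N^n}s^{2\beta}|H_\beta(a+\mathrm ib)|^2\\
&=\prod_{k\le n}(1-s_k^4)^{-1/2}\exp\Big(\frac{s_k^2a_k^2}{1+s_k^2}+\frac{s_k^2b_k^2}{1-s_k^2}\Big).
\end{align*}
The product of the prefactors is at most $\e^\Theta$. We take $a+\mathrm ib=Z(z)$ with $z$ in the disc $\Omega=\{|z-1|<\frac32\}$. There $|s_k^z|\le s_k^{-1/2}$ and $|c_k(z)|\le3s_k^{-1/2}$.

If $k\notin\cL$, the $k$-th exponent is at most
$$\frac{s_k^2}{1-s_k^2}|Z_k(z)|^2\le3s_kx_k^2+27s_kY_k^2.$$
If $k\in\cL$, we use that for real $p,q$ and $0<s<1$,
$$\frac{s^2}{1+s^2}(p+q)^2\le\frac s2\Big(\frac{p^2}{\sqrt s}+\frac{q^2}{1-\sqrt s}\Big)\le\frac{1+s}4p^2+\frac s{1-s}q^2.$$
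As $|c_k(z)|^2\le144$, the $k$-th exponent is at most $\frac{1+s_k}4x_k^2+\frac{144s_k}{1-s_k}Y_k^2$. With \eqref{choice} we obtain
\begin{equation}\label{s3}
\sup_\Omega\log|F|^2\le\sum_{k\in\cL}\frac{1+s_k}4x_k^2+3\sum_{k\notin\cL}s_kx_k^2+C\Theta.
\end{equation}

\smallskip
\emph{Step 4: integration.}
Apply Lemma \ref{lemps} with $I=[1,2]$, $\mathcal K=\{0\}$ and $\rho=\delta/8$. The resulting $\alpha\le\frac12$ depends only on $\delta$. By \eqref{s2} and \eqref{s3},
$$\log|f(x)|^2\le\alpha\log\eta^2+\sum_{k\in\cL}\Big(\frac12-\frac{1-s_k}8\Big)x_k^2+3\sum_{k\notin\cL}s_kx_k^2+C(1+\xi+\Theta).$$
Since $(1-\|S\|)^{-1}\le1+\Theta$, we have $C\xi\le\frac{1-\|S\|}{16}\xi^2+4C^2(1+\Theta)$. Thus, for every $x\in\R^n$,
$$|f(x)|^2\le\eta^{2\alpha}\e^{C(1+\Theta)}\exp\Big(\sum_{k\in\cL}\Big(\frac12-\frac{1-s_k}{16}\Big)x_k^2+4\sum_{k\notin\cL}s_kx_k^2\Big).$$
The integral of the last exponential against $\gamma$ equals
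$$\prod_{k\in\cL}\Big(\frac8{1-s_k}\Big)^{1/2}\prod_{k\notin\cL}(1-8s_k)^{-1/2}\le\e^{64\Theta}.$$
Letting $\eta$ decrease to $\|f\|_\omega$ proves \eqref{int}.
\end{proof}

We pass to observability by the telescoping method of \cite{Mi,PW,AEWZ}, with time steps adapted to $\Theta$.

\begin{theorem}\label{thmobs}
Assume \eqref{H} and \eqref{lev}. For every $\delta$-thick set $\omega$ and every $T>0$, inequality \eqref{obs} holds with a constant $\kappa_T$ depending only on $\delta$, $T$ and the function $\Theta$. If $\Theta(t)\le bt^{-p}$ on $(0,T]$ for some $b,p>0$, then
\begin{equation}\label{cost}
\kappa_T\le T^{-1/2}\exp\big(C(1+bT^{-p})\big),\qquad C=C(\delta,p).
\end{equation}
\end{theorem}

\begin{proof}
Let $\ell_j>0$ satisfy $\sum_{j\ge0}\ell_j\le T/2$. Put $t_0=T$ and $t_{j+1}=t_j-2\ell_j$. There is $t\in[t_j-\ell_j,t_j]$ with $\|u(t)\|_\omega\le\ell_j^{-1/2}\cO_T(u)$. Since $t-t_{j+1}\ge\ell_j$, Proposition \ref{propint} gives
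$$\|u(t_j)\|\le\|u(t)\|\le\e^{K(1+\Theta(\ell_j))}\big(\ell_j^{-1/2}\cO_T(u)\big)^\alpha\|u(t_{j+1})\|^{1-\alpha}.$$
We iterate this inequality and use $\|u(t_j)\|\le\|u_0\|$. This yields \eqref{obs} with
\begin{equation}\label{kappa}
\log\kappa_T=\sum_{j\ge0}(1-\alpha)^j\Big(K(1+\Theta(\ell_j))+\frac\alpha2\log\frac1{\ell_j}\Big),
\end{equation}
whenever the series converges.

Let $q=1+\alpha$, so that $q(1-\alpha)<1$. For the first assertion we may assume $T\le1$. Given $A\ge1$, let $\tau_j$ be the length of the interval $\{t\in(0,1):\Theta(t)>Aq^j\}$. Then
$$\sum_{j\ge0}\tau_j\le\int_0^1\mathbf 1_{\{\Theta(t)>A\}}\Big(1+\frac{\log^+\Theta(t)}{\log q}\Big)\d t.$$
By \eqref{lev}, the right side is at most $T/4$ for large $A$. The numbers $\ell_j=\tau_j+2^{-j-3}T$ are then admissible and satisfy $\Theta(\ell_j)\le Aq^j$. So \eqref{kappa} converges.

For \eqref{cost}, take $\ell_j=\frac T2(1-r)r^j$ with $r=q^{-1/p}$ in \eqref{kappa}.
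\end{proof}

The assumption that corresponds to the positive definite diffusion matrix of \cite{CM} is the coercivity of $Q$. In that case no condition on $B$ is needed beyond \eqref{H}.

\begin{corollary}\label{cor}
Assume \eqref{H} and $Q\ge q_0I$ with $q_0>0$. Let $M_T=\sup_{0\le t\le T}\|\e^{tB}\|$. Then \eqref{obs} holds for every $\delta$-thick set and every $T>0$, with
$$\kappa_T\le T^{-1/2}\exp\Big(C(\delta)\Big(1+\frac{M_T^2\tr Q_\infty}{q_0T}\Big)\Big).$$
\end{corollary}

\begin{proof}
Fix $t\in(0,T]$. Put $S=S(t)$, $D=(I-SS^*)^{1/2}$ and $c^2=M_T^2/(q_0t)$. We have $S^*Q_\infty^{1/2}=Q_\infty^{1/2}\e^{tB^*}$ and $Q_t=Q_\infty-\e^{tB}Q_\infty\e^{tB^*}$. Therefore, for $y\in X$,
$$|\e^{tB^*}y|^2\le\frac{M_T^2}t\int_0^t|\e^{sB^*}y|^2\d s\le c^2\langle Q_ty,y\rangle=c^2|DQ_\infty^{1/2}y|^2.$$
It follows that $\e^{tB^*}=RDQ_\infty^{1/2}$ for an operator $R$ of norm at most $c$. As $Q_\infty^{1/2}$ has dense range, $S^*=Q_\infty^{1/2}RD$. In particular $S$ is compact. In an orthonormal basis with $SS^*e_k=s_k^2e_k$, we get $s_k^2=(1-s_k^2)|Q_\infty^{1/2}Re_k|^2$, and so $s_k<1$. H\"older's inequality for the Schatten norms $\|\cdot\|_m$ now gives
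$$\Theta(2t)=\sum_{m\ge1}\|S^2\|_m^m\le\sum_{m\ge1}\|S\|_{2m}^{2m}=\sum_k\frac{s_k^2}{1-s_k^2}\le c^2\tr Q_\infty.$$
We conclude by \eqref{cost} with $p=1$.
\end{proof}

\begin{example}
The stochastic heat equation on $(0,1)$ with space-time white noise corresponds to $X=L^2(0,1)$, $Q=I$ and $B$ the Dirichlet Laplacian. Here $\mu$ is the law of the Brownian bridge, and Corollary \ref{cor} applies.
\end{example}

\begin{remark}
The proof of Theorem \ref{thmobs} applies equally to $\cT(t)^*=\Gamma(S(t))$. By duality, under \eqref{lev} the equation $y'=\cA y+\mathbf 1_\omega v$ is null controllable in $L^2_\mu$, in every time and from every thick set.
\end{remark}

\begin{remark}
The solution $u=1$ shows that \eqref{obs} forces $\mu(\omega)\ge(T\kappa_T^2)^{-1}$. Under \eqref{lev}, a set is therefore thick if and only if all its Cameron-Martin translates satisfy \eqref{obs} with a common constant.
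\end{remark}

\section{Stability estimates in the space \texorpdfstring{$L^2_\mu$}{L2}}\label{sec4}
For $\varepsilon\in(0,1]$ and $M>0$, the admissible initial data are
$$\mathcal I_{\varepsilon,M}=\{u_0\in D((-\cA)^\varepsilon):\|u_0\|+\|(-\cA)^\varepsilon u_0\|\le M\}.$$
Analyticity lets us use Proposition \ref{propint} at a time that may be larger than $T$. For this reason \eqref{lev} is not needed.

\begin{theorem}\label{thmstab}
Assume \eqref{H}. Suppose that $\cT$ extends to an analytic semigroup of contractions on $\Sigma=\{z\ne0:|\arg z|<\psi\}$, where $\psi\in(0,\frac\pi2]$, and that $\Theta(t_0)\le\Theta_0<\infty$ for some $t_0>0$. Let $\omega$ be $\delta$-thick and $T>0$. Then all solutions of \eqref{e1} satisfy
\begin{equation}\label{hol}
\|u(T)\|\le C\|u_0\|^{1-\theta}\,\cO_T(u)^\theta.
\end{equation}
Moreover, for $\varepsilon\in(0,1]$, $M>0$ and $u_0\in\mathcal I_{\varepsilon,M}$,
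\begin{equation}\label{logs}
\|u_0\|\le C_\varepsilon M\Big(\log\Big(2+\frac M{\cO_T(u)}\Big)\Big)^{-2\psi\varepsilon/\pi}.
\end{equation}
The constants $C>0$ and $\theta\in(0,1)$ depend only on $(\delta,T,\psi,t_0,\Theta_0)$, and $C_\varepsilon$ depends in addition on $\varepsilon$.
\end{theorem}

\begin{proof}
We may assume $\|u_0\|\le1$. Write $\cO=\cO_T(u)$, and let $C,c,\theta$ vary from line to line. The inequality $\|u(t)\|_\omega\le2T^{-1/2}\cO$ holds on a subset of $[T/2,T]$ of measure at least $T/4$. Lemma \ref{lemps}, applied to $\mathbf 1_\omega u(z)$ on $\Sigma$, gives $\|u(t)\|_\omega\le C\cO^\theta$ on $[t_0,4t_0]$. By Proposition \ref{propint},
\begin{equation}\label{late}
\|u(t)\|\le C\cO^\theta,\qquad t_0\le t\le4t_0.
\end{equation}
A second application of Lemma \ref{lemps}, now to $u(z)$, proves \eqref{hol}.

For \eqref{logs}, take $M=1$. If $\cO=0$, then $u=0$ by \eqref{late} and analyticity. Otherwise put $L=\log(2+1/\cO)$, so that $\|u(t)\|\le C\e^{-\theta L}$ on $[t_0,4t_0]$. The standard bound $\|u'(t)\|\le Ct^{\varepsilon-1}$ gives $\|u(t)-u_0\|\le Ct^\varepsilon$ for $t>0$. This extends to $z\in\Sigma$: with $r=|z|$ and $v=r^{-1}\int_0^ru(t)\,\d t$, we have $r\cA v=u(r)-u_0$, and so
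$$\|u(z)-u_0\|\le2\|u_0-v\|+r\|\cA v\|\le Cr^\varepsilon.$$
Hence $F(z)=z^{-\varepsilon}(u(z)-u(2z))$ is bounded by $C$ on $\Sigma$, and by $C\e^{-\theta L}$ on $[t_0,2t_0]$.

We now use harmonic measure, as in the logarithmic convexity estimates of \cite{KP,ACM}. Let $w$ be the harmonic measure of $[t_0,2t_0]$ in $\Sigma\setminus[t_0,2t_0]$, and let $\phi=\pi/(2\psi)$. The map $z\mapsto z^\phi$ sends $\Sigma$ onto a half-plane, so Hopf's lemma gives $w(t)\ge ct^\phi$ on $(0,t_0]$. By the two constants theorem, $\|F(t)\|\le C\exp(-cLt^\phi)$ on $(0,t_0]$. Finally,
\begin{align*}
\|u_0\|&\le\|u(2t_0)\|+\sum_{j\ge0}\|u(2^{-j}t_0)-u(2^{1-j}t_0)\|\\
&\le C\e^{-\theta L}+C\sum_{j\ge0}2^{-j\varepsilon}\exp(-cL2^{-j\phi})\le CL^{-\varepsilon/\phi}.\qedhere
\end{align*}
\end{proof}

\begin{remark}
For $X=\R^N$ and $Q$ positive definite, the hypotheses hold under \eqref{H}, with the angle computed in \cite{CFMP}. So \eqref{logs} contains the stability estimate of \cite[Section 3]{CM}.
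\end{remark}

\section{Optimality for the diagonal equation}\label{sec5}
In this section $\cA$ is given by \eqref{diag}, so that $\psi=\frac\pi2$. We write $A=\operatorname{diag}(\lambda_k)$. If a polynomial $v$ has degree at most one in each variable, then $v(\e^{-tA}x)$ solves $\partial_tu=\cA u$ for all $t\in\R$. All our counterexamples are of this form.

\subsection{A family of thick sets}
We use cubic forms that are almost insensitive to translations of moderate size. Larger translations are detected by the Euclidean norm, on a set of very small measure.

For every $p\ge1$, there is a trilinear form $\Phi$ on $(\R^p)^3$, with coefficients $\pm p^{-3/2}$, such that
\begin{equation}\label{cubic}
|\Phi(x,y,z)|\le\frac{10}p|x||y||z|.
\end{equation}
This is the classical choice of random signs (cf.\ \cite{Va}). For unit vectors, Hoeffding's inequality gives $\PP(|\sum\pm x_ay_bz_c|>5\sqrt p)\le2\e^{-25p/2}$. The unit sphere has a $\frac16$-net with at most $13^p$ points, and the norm of a trilinear form is at most twice its maximum on triples of points of the net. Since $2\cdot13^{3p}\e^{-25p/2}<1$, a suitable choice of signs exists. We regard $\Phi$ as a polynomial on $\R^{3p}$. It has mean $0$ and variance $1$ under $\gamma$.

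Let $d$ and $m$ be integers with $1\le m\le\log d$. Let $\Lambda>0$ and $\nu_1,\dots,\nu_m\in[\Lambda,2\Lambda]$. Suppose that $J_1,\dots,J_m$ are disjoint sets of indices such that
\begin{equation}\label{cluster}
\#J_l=3d^{105},\qquad\nu_l\le\lambda_k\le\nu_l+d^{-10}\Lambda\quad(k\in J_l).
\end{equation}
The powers of $d$ are not optimized. Put $J=\bigcup_lJ_l$, $n=d^5$ and $p=d^{100}$. Split each $J_l$ into $n$ groups of $3p$ indices, and let $x^{il}\in\R^{3p}$ be the coordinates of $x$ in the $i$-th group. For $w\in\C^m$ and $t\in\R$, define
$$f_{il}(t,x)=\Phi\big((\e^{-tA}x)^{il}\big),\qquad U(w;t,x)=\prod_{i=1}^n\Big(1+\frac1{\sqrt n}\sum_{l=1}^mw_lf_{il}(t,x)\Big).$$
Let $U_k$ be the part of $U$ that is homogeneous of degree $k$ in $w$. It is a solution, of degree $3k$ in $x$, and it has mean zero if $k\ge1$. By independence,
\begin{equation}\label{normU}
\|U_k(w;t)\|^2=\sum_{\substack{I\subset\{1,\dots,n\}\\ \#I=k}}\ \prod_{i\in I}\Big(\frac1n\sum_l|w_l|^2\|f_{il}(t)\|^2\Big)\le\frac{(|w|^2\beta(t))^k}{k!},
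\end{equation}
where $\beta(t)=\e^{-6\Lambda t}$ for $t\ge0$ and $\beta(t)=\e^{18\Lambda|t|}$ for $t\le0$.

Let $\omega'$ be the closed set of all $x$ such that
\begin{equation}\label{good}
|U(w;t,x)|\le\exp\Big(d-\frac12\re\sum_lw_l^2\e^{-6\nu_lt}\Big)\quad\text{whenever }t\ge0,\ \sum_l|w_l|\le d^{4/5}.
\end{equation}
Let $\omega''=\{x:\sum_{k\in J}x_k^2\ge\#J+d\sqrt{\#J}\}$. Both sets depend only on the coordinates in $J$.

\begin{lemma}\label{lemkey}
If $d$ exceeds an absolute constant, then $\omega'\cup\omega''$ is $(1-d^{-1/6})$-thick. Moreover, every polynomial $v$ of degree at most $6d$ satisfies
\begin{equation}\label{tail}
\|v\|_{\omega''}\le\e^{-d^2/40}\|v\|.
\end{equation}
\end{lemma}

\begin{proof}
Note that $d^2\le\#J\le d^{106}$. The Chernoff bound for the $\chi^2$ law gives $\gamma(\omega'')\le\e^{-d^2/8}$. By H\"older's inequality and \eqref{hyper}, $\|v\|_{\omega''}\le\e^{-d^2/32}3^{3d}\|v\|$, which implies \eqref{tail}.

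Let $h\in\R^J$, and let $Y$ be a standard Gaussian vector in $\R^J$. Below, $C$ denotes absolute constants.

\smallskip
\emph{Case 1: $|h|\ge d^{30}$.} The variable $|h+Y|^2$ has mean $\#J+|h|^2$ and variance $2\#J+4|h|^2$, while $d\sqrt{\#J}\le d^{54}\le|h|^2/2$. Chebyshev's inequality gives $\PP(h+Y\notin\omega'')\le Cd^{-14}$.

\smallskip
\emph{Case 2: $|h|\le d^{30}$.} Let $\Psi$ be any trilinear form satisfying \eqref{cubic}. Expand $\Psi(h^{il}+Y^{il})$ by trilinearity. The Hilbert-Schmidt norm of a bilinear form on $\R^p$ is at most $\sqrt p$ times its norm, so
\begin{equation}\label{shift}
\|\Psi(h^{il}+Y^{il})-\Psi(Y^{il})\|_{L^2(\PP)}\le\frac{10}p\big(|h|^3+3|h|^2+3\sqrt p\,|h|\big)\le70d^{-10}.
\end{equation}
By \eqref{cluster}, we can write
$$\partial_t\big(\e^{3\nu_lt}f_{il}(t,x)\big)=3d^{-10}\Lambda\,\Psi_t(x^{il}),\qquad t\ge0,$$
where the trilinear form $\Psi_t$ satisfies \eqref{cubic} and has norm at most $1$ in $L^2(\gamma)$. Hence
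$$\sup_{t\ge0}\big|f_{il}(t,x)-\e^{-3\nu_lt}\Phi(x^{il})\big|\le3d^{-10}\Lambda\int_0^\infty\e^{-3\Lambda s}|\Psi_s(x^{il})|\,\d s.$$
Put $G_{il}=\Phi(Y^{il})$. Applying \eqref{shift} to $\Psi_s$ and to $\Phi$, we see that
$$R_{il}:=\sup_{t\ge0}\big|f_{il}(t,h+Y)-\e^{-3\nu_lt}G_{il}\big|\quad\text{satisfies}\quad\|R_{il}\|_{L^2(\PP)}\le72d^{-10}.$$
The $G_{il}$ are independent and centered, with variance $1$. Their fourth moments are bounded by \eqref{hyper}. By the inequalities of Markov and Chebyshev, outside an event of probability at most $Cm^2d^{-1/5}\le d^{-1/6}$, we have for all $i,l,l'$
\begin{gather*}
R_{il}\le\frac1n,\qquad\Big|\frac1{\sqrt n}\sum_iG_{il}\Big|\le d^{1/10},\\
\Big|\frac1n\sum_iG_{il}G_{il'}-\mathbf 1_{l=l'}\Big|\le\frac1d,\qquad\frac1n\sum_i|G_{il}|^3\le d^{1/4}.
\end{gather*}
When these bounds hold, the numbers $f_{il}=f_{il}(t,h+Y)$ satisfy, for all $t\ge0$,
\begin{gather*}
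\Big|\frac1{\sqrt n}\sum_if_{il}\Big|\le2d^{1/10},\qquad\frac1{n^{3/2}}\sum_i|f_{il}|^3\le d^{-2},\\
\Big|\frac1n\sum_if_{il}f_{il'}-\mathbf 1_{l=l'}\e^{-6\nu_lt}\Big|\le\frac2d.
\end{gather*}
We apply to each factor of $U$ the bound for Weierstrass factors
$$\log|1+\zeta|\le\re(\zeta-\zeta^2/2)+3|\zeta|^3,\qquad\zeta\in\C.$$
For $\sum_l|w_l|\le d^{4/5}$, this gives
$$\log|U(w;t,h+Y)|\le-\frac12\re\sum_lw_l^2\e^{-6\nu_lt}+2d^{9/10}+d^{3/5}+3d^{2/5}.$$
Thus $h+Y\in\omega'$ when $d$ is large.
\end{proof}

\subsection{The threshold for stability}
\begin{theorem}\label{thmA}
Let $\cA$ be given by \eqref{diag}, and take $\psi=\frac\pi2$.
\begin{itemize}
\item[(i)] If $\liminf\lambda_k/\log k>0$, then \eqref{hol} and \eqref{logs} hold for every thick set and every $T>0$.
\item[(ii)] If $\liminf\lambda_k/\log k=0$, then for each $\delta\in(0,1)$ there is a $\delta$-thick set for which \eqref{hol} and \eqref{logs} both fail, whatever the choice of $T>0$, of $\theta,\varepsilon\in(0,1]$ and of the constants.
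\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem \ref{thmstab} and Lemma \ref{lemdiag}.

For (ii), let $k\to\infty$ along a sequence on which $\lambda_k/\log k\to0$, and put $d=\lfloor k^{1/120}\rfloor$. For large $k$, the interval $[\lambda_1,\lambda_k]$ is covered by at most $d^{11}$ intervals of the form $[\Lambda,(1+d^{-10})\Lambda]$. One of them contains at least $6d^{105}$ of the first $k$ eigenvalues. So \eqref{cluster} can be arranged with $m=2$, $\nu_1=\nu_2=\Lambda$ and $J\subset\{1,\dots,k\}$. Let $\omega_k=\omega'\cup\omega''$.

Consider $v(t)=U_d((1,\mathrm i);t)$. For $w=b(1,\mathrm i)$, the sum in \eqref{good} vanishes. Cauchy's inequality on the circle $|b|=d^{4/5}/2$ gives
$$|v(t,x)|\le(2\e\,d^{-4/5})^d,\qquad t\ge0,\quad x\in\omega'.$$
On the other hand, $\|v(0)\|^2=\binom nd(2/n)^d\ge d^{-d}$ by \eqref{normU}. With \eqref{tail}, the solution $u=v/\|v(0)\|$ satisfies, for large $d$,
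$$\|u(t)\|_{\omega_k}\le(2\e\,d^{-3/10})^d+\e^{-d^2/40}\le d^{-d/4},\qquad t\ge0.$$
Its initial value has norm $1$, and is a combination of eigenfunctions of $-\cA$ with eigenvalues at most $E=3d\lambda_k=o(d\log d)$. Thus $\|u(T)\|\ge\e^{-ET}$, and $u_0\in\mathcal I_{\varepsilon,M}$ with $M=1+E^\varepsilon$.

Pass to a subsequence on which $\sum d^{-1/6}\le1-\delta$, and let $\omega=\bigcap\omega_k$. This set is $\delta$-thick, and $\cO_T(u)\le\sqrt T\,d^{-d/4}$. The estimates \eqref{hol} and \eqref{logs} would give, respectively,
$$\e^{-ET}\le Cd^{-\theta d/4}\qquad\text{and}\qquad1\le C(1+E^\varepsilon)(d\log d)^{-\varepsilon}.$$
Both are false for large $d$.
\end{proof}

\begin{remark}
Part (ii) applies to the classical Ornstein-Uhlenbeck operator on Wiener space, for which $\lambda_k=1$. The choice $\theta=1$ shows that observability fails as well.
\end{remark}

\subsection{The threshold for observability}
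We next build solutions of mean one that are very small on a thick set during a time of order $m/\Lambda$. A product of such solutions, in disjoint groups of variables and with shifted times, stays small on the union of the time intervals.

\begin{proposition}\label{prophide}
For each $\varrho\in(0,1]$ there is an integer $R=R(\varrho)\ge2$ with the following property. Let $(\Lambda_m)$ be a positive nondecreasing sequence with $\sum_mm/\Lambda_m=\infty$. Suppose that for all large $m$ there are $m$ closed subintervals of $[\Lambda_m,2\Lambda_m]$, possibly reduced to points, at mutual distances at least $\varrho\Lambda_m/m$, each containing $\lambda_k$ for at least $R^m$ indices $k$. Then for each $\delta\in(0,1)$ there is a $\delta$-thick set $\omega$ such that, for every $T>0$,
$$\inf\Big\{\sup_{0\le t\le T}\|\cT(t)u_0\|_\omega:\ u_0\in L^2(\gamma),\ \int u_0\,\d\gamma=1\Big\}=0.$$
In particular, \eqref{obs} fails for every $T$.
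\end{proposition}

\begin{proof}
Set $L=\log(4\e/\varrho)$, $P=\lceil\e^{2L+4}\rceil$ and $R=P^{117}$. We work with $m\ge m_0$, where $m_0$ is large.

\smallskip
\emph{Step 1: the set.}
We choose the indices for $m=m_0,m_0+1,\dots$ in turn. At stage $m$, put $d=P^m$ and $\Lambda=\Lambda_m$. The earlier stages have used at most $d^{106}$ indices. Cut each of the $m$ given intervals into $d^{10}$ equal parts. Since $R^m=d^{117}$, one part of each contains $3d^{105}$ unused eigenvalues. We obtain \eqref{cluster}, with $\nu_{l+1}-\nu_l\ge\varrho\Lambda/m$.

Let $\omega_m=\omega'\cup\omega''$ be the corresponding set, and $\omega=\bigcap_{m\ge m_0}\omega_m$. By Lemma \ref{lemkey}, $\omega$ is $\delta$-thick when $\sum_{m\ge m_0}P^{-m/6}\le1-\delta$.

\smallskip
\emph{Step 2: an exponential sum close to one.}
Let $\chi(t)$ be the probability that a sum of independent exponential variables with rates $6\nu_1,\dots,6\nu_m$ exceeds $t\ge0$. By partial fractions,
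$$\chi(t)=\sum_{l=1}^ma_l^2\e^{-6\nu_lt},\qquad a_l^2=\prod_{k\ne l}\frac{\nu_k}{\nu_k-\nu_l},$$
where $a_l\in\C$ is either square root. The separation of the $\nu_l$ gives
$$|a|^2\le\sum_{l=1}^m\frac{(2m/\varrho)^{m-1}}{(l-1)!\,(m-l)!}=\frac{(4m/\varrho)^{m-1}}{(m-1)!}\le\e^{Lm}.$$
The joint density of the exponential variables is at most $(12\Lambda)^m$. So
$$0\le1-\chi(t)\le\min\{1,(12\Lambda t)^m/m!\}.$$
In particular, $1-\chi(t)\le\e^{-m}$ for $0\le t\le\ell_m:=m/(100\Lambda_m)$.

\smallskip
\emph{Step 3: one factor.}
Define
$$v_m(t)=\sum_{k=0}^d\frac{d!}{(d-k)!}\,U_{2k}(\sqrt2a;t)=\frac{d!}{2\pi\mathrm i}\oint\e^{b^2}U(\sqrt2\,ba;t)\frac{\d b}{b^{2d+1}}.$$
This is a solution for all $t\in\R$, with mean one and degree at most $6d$. By \eqref{normU} and $(2k)!\ge(k!)^2$,
\begin{equation}\label{glob}
\|v_m(t)\|\le\sum_{k=0}^d\binom dk\big(2\e^{Lm}\beta(t)\big)^k=\big(1+2\e^{Lm}\beta(t)\big)^d.
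\end{equation}
If $|b|^2\le d\e^m$, then $w=\sqrt2\,ba$ satisfies $(\sum_l|w_l|)^2\le2md\e^{(L+1)m}\le d^{3/2}$. So \eqref{good} applies, and for $x\in\omega'$ and $t\ge0$,
$$\big|\e^{b^2}U(\sqrt2\,ba;t,x)\big|\le\exp\big(d+|b|^2(1-\chi(t))\big).$$
Integrating on $|b|^2=d$ gives $|v_m(t)|\le\e^{2d}$ on $\omega'$ for all $t\ge0$. Integrating on $|b|^2=d\e^m$ gives $|v_m(t)|\le\e^{(2-m)d}$ on $\omega'$ for $0\le t\le\ell_m$. By \eqref{tail} and \eqref{glob}, we also have $\|v_m(t)\|_{\omega''}\le\e^{-md}$ for $t\ge0$, as $m$ is large. Combining these bounds with \eqref{glob}, we get
\begin{equation}\label{three}
P^{-m}\log\|v_m(t)\|_{\omega_m}\le\begin{cases}
2+Lm+18\Lambda_m|t|&\text{if }t\le0,\\
3-m&\text{if }0\le t\le\ell_m,\\
\min\{3,\,2\e^{Lm-6\Lambda_mt}\}&\text{if }t\ge0.
\end{cases}
\end{equation}

\smallskip
\emph{Step 4: the product.}
Fix $T>0$ and $m_1\ge m_0$. Since $\sum\ell_m=\infty$, there is $m_2$ with $\sum_{j=m_1}^{m_2}\ell_j\ge T$. Put
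$$t_j=\sum_{r=j+1}^{m_2}\ell_r,\qquad u(t)=\prod_{j=m_1}^{m_2}v_j(t-t_j).$$
The factors depend on disjoint sets of variables. So $u$ is a solution of mean one, and
$$\log\|u(t)\|_\omega\le\sum_{j=m_1}^{m_2}\log\|v_j(t-t_j)\|_{\omega_j}.$$
Each $t\in[0,T]$ belongs to an interval $[t_i,t_i+\ell_i]$ with $m_1\le i\le m_2$. We estimate the sum by \eqref{three}. The term $j=i$ is at most $(3-i)P^i$.

For $j<i$, the monotonicity of $(\Lambda_m)$ gives $0\le\Lambda_j(t_j-t)\le i(i-j)/100$. Since $P\ge16(L+3)$, these terms add up to at most
$$\sum_{j<i}P^j\big(2+Lj+i(i-j)\big)\le iP^i(L+3)\sum_{k\ge1}kP^{-k}\le\frac{iP^i}4.$$

For $j>i$, we have
$$\Lambda_j(t-t_j)\ge\frac1{100}\sum_{r=i+1}^jr\ge\frac{j(j-i)}{200}.$$
Let $j_0=\lceil34(\log P+L+1)\rceil$. The $j$-th term is at most $3P^j$ if $j\le i+j_0$, and at most $2\e^{-j}$ if $j>i+j_0$. These terms add up to at most $6P^{i+j_0}+2$.

Altogether,
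$$\log\|u(t)\|_\omega\le P^i\Big(3+6P^{j_0}-\frac{3i}4\Big)+2.$$
The numbers $P$ and $j_0$ depend only on $\varrho$, and $i\ge m_1$. So the right side tends to $-\infty$ as $m_1\to\infty$, uniformly for $t\in[0,T]$. Finally, $\|u(T)\|\ge\int u(T)\,\d\gamma=1$, and \eqref{obs} fails.
\end{proof}

\begin{theorem}\label{thmB}
Let $\cA$ be given by \eqref{diag}.
\begin{itemize}
\item[(i)] If \eqref{series} holds, then \eqref{obs} holds for every thick set and every $T>0$.
\item[(ii)] Suppose that \eqref{series} fails and that, for some $C_0>0$,
\begin{equation}\label{reg}
\lambda_{2k}\le\Big(1+\frac{C_0}{\log k}\Big)\lambda_k,\qquad k\ge2.
\end{equation}
Then for each $\delta\in(0,1)$ there is a $\delta$-thick set for which \eqref{obs} fails for every $T>0$.
\item[(iii)] Suppose only that \eqref{series} fails. For each $\varrho\in(0,1]$ there is a nondecreasing sequence with $\lambda_k\le\lambda_k'\le(1+3\varrho)\lambda_k$ for which the conclusion of (ii) holds.
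\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem \ref{thmobs} and Lemma \ref{lemdiag}. If $(\lambda_k)$ is bounded, (ii) and (iii) follow from Theorem \ref{thmA} with $\theta=1$. So we assume $\lambda_k\to\infty$.

(ii) Choose an integer $R_1\ge\max\{R(\frac12),\e^{4C_0}\}$, and put $\Lambda_m=\lambda_{R_1^m}$. By Lemma \ref{lemdiag}, $\sum m/\Lambda_m=\infty$. Given $y\in[\Lambda_m,2\Lambda_m]$, let $k\ge R_1^m$ be the last index with $\lambda_k\le y$. By \eqref{reg}, the $k$ numbers $\lambda_{k+1},\dots,\lambda_{2k}$ lie in $[y,y+\Lambda_m/(2m)]$. Taking $y=\Lambda_m(1+l/m)$ for $0\le l<m$, we obtain the hypothesis of Proposition \ref{prophide} with $\varrho=\frac12$.

(iii) Let $R=R(\varrho)$ and $R_1=4R$. Let $\mathcal M$ be the set of $m$ with $\lambda_{R_1^{2m}}\le m^3$. By Lemma \ref{lemdiag}, and since $\sum m^{-2}<\infty$, we have $\sum_{m\in\mathcal M}m/\lambda_{R_1^{2m}}=\infty$.

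Let $\Lambda_m$ be the smallest number of the form $(1+\varrho)^j\lambda_1$, $j\ge0$, such that $[\Lambda_m/(1+\varrho),\Lambda_m]$ contains at least $R_1^m$ eigenvalues, counted with multiplicity. For large $m\in\mathcal M$, the first $R_1^{2m}$ eigenvalues lie in $O(\log m)$ such intervals. So $\Lambda_m$ exists and $\Lambda_m\le2\lambda_{R_1^{2m}}$. It follows that $\Lambda_m$ exists for all $m$, is nondecreasing, and satisfies $\sum m/\Lambda_m=\infty$.

For $m=1,2,\dots$ in turn, select $mR^m$ unused indices $k$ with $\lambda_k\in[\Lambda_m/(1+\varrho),\Lambda_m]$. This is possible because $m^2R^m\le R_1^m$. Move $R^m$ of these eigenvalues to each of the points $\Lambda_m(1+\varrho l/m)$, $1\le l\le m$. Every eigenvalue is thereby multiplied by a factor between $1$ and $(1+\varrho)^2\le1+3\varrho$. The nondecreasing rearrangement $(\lambda_k')$ satisfies the same bounds, and Proposition \ref{prophide} applies to it.
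\end{proof}

\section{Conclusion and final comments}
Thickness, expressed through Cameron-Martin translations, remains a sufficient geometric condition in infinitely many variables, provided that the semigroup is compact enough. Observability requires more compactness than stability. The sequences $\lambda_k=\log^p(k+1)$ satisfy \eqref{reg}, and for $1\le p\le2$ they give self-adjoint equations with thick sets on which \eqref{hol} and \eqref{logs} hold in every time while \eqref{obs} holds in none.

Three questions remain open here. We have not decided whether \eqref{reg} can be removed from Theorem \ref{thmB}(ii) without perturbing the eigenvalues; Step 2 of Proposition \ref{prophide} needs many separated frequencies, so the answer may depend on the arithmetic of the spectrum. Theorem \ref{thmA}(ii) excludes the exponent $\varepsilon$ in \eqref{logs}, but does not exclude weaker logarithmic rates. Finally, our proofs use the Gaussian structure throughout, and do not cover the fractional diffusions considered in \cite{CM}.

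\end{document}
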